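\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[square,numbers]{natbib}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\A{\mathbf A}
\def\G{\mathbf G}
\def\I{\mathbf I}
\def\X{\mathbf X}
\def\Sig{\mathbf \Sigma}
\def\cH{\mathcal H}
\def\cF{\mathcal F}
\def\cC{\mathcal C}
\def\cM{\mathcal M}
\def\Was{\mathsf W}
\def\TV{\mathrm{TV}}
\def\KL{\mathrm{KL}}
\def\tr{\mathop{\mathrm{tr}}}
\def\dfc{\mathrm{def}}
\def\err{\mathrm{err}}
\newcommand{\iid}{\stackrel{iid}{\sim}}

\begin{document}

\title{\Large \bf Learning Effective Submanifolds \\
for Optimal Inference on \\ Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the latent positions of a random dot product graph lie on an unknown curve, and that many auxiliary vertices are available to assist inference about a few others. Trosset, Gao, Tang, and Priebe proposed that learning the curve should recover some of the advantage of knowing it. We show that all of the advantage can be recovered. Our benchmark is the best test available to an oracle who knows the latent distribution, and the comparison includes local alternatives. The result is uniform over curves of bounded length whose inner products are bounded away from $0$ and $1$. It needs no smoothness or eigenvalue conditions, and it holds at every edge density from bounded degree to dense, for all but a vanishing fraction of sample sizes and latent positions. In particular, it holds when the curve cannot be consistently estimated. The reason is that the oracle's experiment depends on the curve only through a random linear image of it, the {\em effective}\/ curve, which can be estimated with an error that is negligible relative to the noise in a single vertex. For $d$-dimensional Lipschitz surfaces, $m$ vertices, and degrees of order $\Delta$, the same conclusion holds if $\Delta^{d/2}=o(m)$. Otherwise it fails in sufficiently high, fixed ambient dimension. In dense graphs, therefore, $d=1$ is the only dimension in which ignorance of a Lipschitz surface is always free. Our procedures are not computationally efficient.
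\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}
\label{intro}

A probability model for a network determines what the network as a whole can teach us about a few of its vertices. In a random dot product graph \cite{YS,survey}, each vertex has a latent position in Euclidean space, and inner products of these positions give the edge probabilities. If the positions lie on a curve, as in \cite{LSM}, then a test that confines its attention to the curve ought to outperform a test in the ambient space.

Trosset, Gao, Tang, and Priebe \cite{TGTP} asked whether this advantage survives when the curve is unknown. They learned the curve from auxiliary vertices by spectral embedding and Isomap, and proved that the power of the resulting test approaches the power of an analogous test on the true curve. Trosset and Priebe \cite{TP} recently extended this approach to surfaces and to general decision problems. Both results concern dense graphs, smooth submanifolds, and fixed alternatives, a limit in which the latent positions of interest are eventually observed without error. But when each community occupies one latent position, the advantage of restriction lies in discarding error, so it is found at alternatives as small as the error itself. In sparse graphs, moreover, the error never vanishes and the curve may be impossible to estimate. How much of the advantage can be learned has thus remained open.

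We prove that, for curves, the answer is all of it. We first show that an oracle who knows the latent distribution faces, asymptotically, an experiment with independent Bernoulli observations. Its parameter set is not the true curve but a linear image of it, determined by the posterior means of the auxiliary positions. We call this image the effective curve. We then show that the effective curve can be estimated from the graph alone, even when the true curve cannot. A statistician can therefore reconstruct the oracle's entire experiment and optimize size and power in it, just as the oracle would. With $m$ auxiliary vertices, it suffices to set aside $m^{2/3}\log^2 m$ of them. For $d$-dimensional Lipschitz surfaces and degrees of order $\Delta$, we find a sharp boundary, $\Delta^{d/2}=o(m)$, beyond which power is lost.

The closest optimality results assume that the relevant structure is strong enough to be estimated. Local power theory for unrestricted tests of equal latent positions appears in \cite{DT,Xie}, and null distributions for kernels of infinite rank appear in \cite{TC}; all require growing degrees. In the empirical Bayes tradition of Robbins \cite{Robbins}, Zhong, Su, and Fan \cite{ZSF} match an oracle message passing algorithm for the supercritical components of a Gaussian spiked model. Abbe, Li, and Sly \cite{ALS} estimate the part of a bounded-degree graphon that lies above the Kesten--Stigum threshold. These methods are efficient and ours is not, but we make no assumption about signal strength and compete with every oracle test.

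Two borrowed ideas are essential to our argument. One is that revealing a little side information decorrelates a posterior distribution \cite{Montanari,CKPZ}. The other is that a mixture with small cumulative log loss predicts well at most times \cite{YB}. Good prediction of one vertex does not by itself determine the size or power of a test. The work lies in establishing the product form at all densities and in inverting the predictive mixture at the scale of the noise.

Section~\ref{rdpg} specifies the model, and Section~\ref{tests} describes the oracle's tests and the learnt tests. Section~\ref{converge} shows that the effective submanifold can be learned. Section~\ref{power} compares power on both sides of the boundary, and Section~\ref{discuss} discusses what remains.

\section{Random Dot Product Graphs}
\label{rdpg}

Fix an ambient dimension $k$ and a constant $c\in(0,1/2)$.

\begin{defn}[latent distributions]
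The class $\cC(d,L)$ consists of all probability distributions $F$ that are concentrated on a set $\cH=\psi([0,1]^d)\subset\Re^k$, where $\psi$ is $L$-Lipschitz and $c\le x^\top y\le 1-c$ for all $x,y\in\cH$.
\end{defn}

We call $\cH$ a submanifold, although it may have corners and self-intersections. It lies in the unit ball. It need not span $\Re^k$, so $k$ is only an upper bound on the rank. The distribution $F$ need not have a density.

\begin{defn}[RDPG]
Let $X_1,X_2,\ldots\iid F$ and $\rho\in(0,1]$. Given the latent positions, join distinct vertices $i$ and $j$ independently with probability $\rho X_i^\top X_j$. We write $\A_n$ for the adjacency matrix of the first $n$ vertices and $\X$ for their $n\times k$ latent position matrix.
\end{defn}

Limits are taken as $m\to\infty$, with $m\le n\le 2m$. Both $F$ and $\rho\in[1/m,1]$ may vary arbitrarily with $m$, and $\Delta=m\rho$ is the order of the degrees. We treat $k$, $c$, and $\rho$ as known. An upper bound on $\rho$ of the right order is enough, because increasing $\rho$ by a bounded factor merely rescales $\cH$ and $c$.

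\subparagraph{Example 1}
The running example in \cite{TGTP} is the Hardy--Weinberg curve $\psi(\tau)=(\tau^2,2\tau(1-\tau),(1-\tau)^2)$, with $\rho=1$. Every closed arc that omits its endpoints satisfies our assumptions for some $c$. \hfill $\Box$

\subparagraph{Example 2}
Let $\cH$ be the segment with endpoints $(2^{-1/2},\pm u)$, where $0\le u\le 1/4$, and let $F$ place mass $1/2$ at each endpoint. This is a two-block model. If $\Delta$ is fixed and $2\Delta u^4<1$, then the law of $\A_m$ is contiguous to its law when $u=0$ \cite{MNS}. Neither $F$ nor $\cH$ can be consistently estimated. \hfill $\Box$

\bigskip

The {\em row}\/ of an additional vertex is the element of $\{0,1\}^n$ that records its edges to vertices $1,\ldots,n$. Set $\Theta_n=\sqrt\rho\,[c,1-c]^n$. For $v\in\Theta_n$, let $P_v$ be the law of $n$ independent Bernoulli trials with success probabilities $\sqrt\rho\,v_j$, and for a distribution $\nu$ on $\Theta_n$ let $P_\nu=\int P_v\,\nu(dv)$. If $Y$ denotes a row divided by $\sqrt\rho$, then under $P_v$ we have $EY=v$ and $EY_j^2\le1$. Thus, distance in $\Theta_n$ is measured in units of noise. Bounding Kullback--Leibler divergence by chi-squared divergence in each coordinate, then applying Pinsker's inequality, gives
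\begin{equation}
\KL(P_v\,\|\,P_w)\le \|v-w\|^2/c^2,\qquad \TV(P_v,P_w)\le\|v-w\|/c .
\label{eq:lip}
\end{equation}
We will also use the following identity. Consider independent trials with probabilities $q_e$, and let $\Lambda_u$ be the likelihood ratio of trials with probabilities $q_e+u_e\sqrt{q_e(1-q_e)}$. Then
\begin{equation}
E_q\left[\Lambda_u\Lambda_{u'}\right]=\prod_e(1+u_eu'_e)\le\exp(u^\top u').
\label{eq:chi}
\end{equation}

Finally, we require one fact about random matrices. Here $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ will denote the Frobenius norm.

\begin{theorem}[{\cite[Theorem 1.1]{LLV}}]
Let $\A$ be the adjacency matrix of a graph with $n$ vertices and independent edges, and let $D=n\max_{ij}EA_{ij}$. With probability at least $1-n^{-2}$, the following holds. Delete the edges incident to any set of at most $10n/D$ vertices, obtaining an adjacency matrix $\A'$ with maximum degree $D'$. Then $\|\A'-E\A\|\le C(\sqrt D+\sqrt{D'})$, where $C$ is an absolute constant.
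\label{thm:LLV}
\end{theorem}

\section{Two-Sample Tests}
\label{tests}

In addition to the $n$ auxiliary vertices, there are a fixed number $s$ of vertices of interest, with nonrandom latent positions $\mathbf p=(p_1,\ldots,p_s)\in\cH^s$. We observe their $s$ rows and the edges among them. In the $2$-sample problem, $s_1$ of these vertices are at $p$, the other $s_2$ are at $q$, and we test $H_0:p=q$.

Let $T=\lceil\log m\rceil$, and choose an integer $h$ with $T\le h\le m$. Draw
\[
n\sim\mbox{Uniform}\{m,\ldots,m+h-1\}\quad\mbox{and}\quad t\sim\mbox{Uniform}\{1,\ldots,T\},
\]
independently of each other and of the graph. {\em Unless $n$ and $t$ are explicitly fixed, all probabilities and expectations include these draws.} By Markov's inequality, a nonnegative quantity whose expectation tends to zero is then small for all but a vanishing fraction of the sample sizes in the window. Alternatively, a statistician with $m+h$ auxiliary vertices can draw $n$ and discard the rest.

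\subsection{Testing Restricted to the True Submanifold}

The oracle knows $F$ and $\cH$. Because latent positions are only determined up to rotation, the oracle is also told the positions of $t$ {\em anchors}, which fix a coordinate system. Its auxiliary information is
\[
\cF=\sigma(n,t,\A_n,X_1,\ldots,X_t).
\]
This information is ancillary for $\mathbf p$, and we condition on it. Let $\mathbb P_{\mathbf p}$ be the conditional law, given $\cF$, of the $s$ rows and the edges among the $s$ vertices.

\begin{defn}[effective submanifold]
Let $\bar\X=E[\X\mid\cF]$, with rows $\bar X_j^\top$, and define $\theta:\cH\to\Theta_n$ by $\theta(x)=\sqrt\rho\,\bar\X x$. The {\em effective submanifold}\/ is $\theta(\cH)$. The {\em effective distribution}\/ $\mu$ is the image of $F$ under $\theta$.
\end{defn}

An {\em oracle test}\/ is any randomized test $\phi$ that uses the data, $\cF$, and $F$. Let $\beta_\phi(p,q)$ be its conditional probability of rejection. There is generally no uniformly most powerful test, so we let the user say what power is wanted. Fix a level $\alpha$ and target power functions $b=b_n:\Theta_n^2\to[0,1]$ with a common Lipschitz constant. For example, $b(v,w)$ may be any $[0,1]$-valued Lipschitz function of $\|v-w\|$.

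\begin{defn}[deficit]
The {\em deficit}\/ $\dfc(\phi)$ is the infimum of those $e\ge0$ for which there is a closed set $S\subset\cH$ with $F(S)\ge1-e$ and
\begin{equation}
\beta_\phi(p,p)\le\alpha+e,\qquad \beta_\phi(p,q)\ge b(\theta(p),\theta(q))-e\qquad\mbox{for all }p,q\in S.
\label{eq:deficit}
\end{equation}
\end{defn}

Notice that we discard a set of points, not a set of pairs. The requirement applies to every pair in $S$, including local alternatives. We also consider an unconditional criterion, the sum of the error probabilities when the communities receive either one common draw or two independent draws from $F$:
\[
\err(\phi)=E\left[\int\beta_\phi(p,p)\,F(dp)+\iint\{1-\beta_\phi(p,q)\}\,F(dp)F(dq)\right].
\]

\subsection{Testing Restricted to a Learnt Submanifold}

Call a subset of $\Theta_n$ {\em flat}\/ if any two of its points satisfy
\begin{equation}
\|v-w\|_\infty\le n^{-1/20}\,(1+\|v-w\|).
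\label{eq:flat}
\end{equation}
Let $\cM_n$ be the set of distributions on $\Theta_n$ whose support is flat and spans at most $k$ dimensions. Flatness is needed because mixing over a single Bernoulli coordinate cannot be detected. Figure~\ref{fig:learn} defines an estimate $\hat\mu\in\cM_n$. It uses neither the anchors nor the values of $d$, $L$, and $h$. The restriction to finite support in step~3 is harmless by (\ref{eq:lip}).

\begin{figure}[tb]
\begin{center}
\fbox{\begin{minipage}{5in}
\vspace{0.6em}
Given: the adjacency matrix $\A_n$ and the numbers $k$, $c$, $\rho$.
\begin{enumerate}
\item Define a law $Q$ on infinite graphs as follows.
\begin{enumerate}
\item Draw integers $i,N\ge1$ independently, with probabilities $2^{-i}$ and $2^{-N}$. Set $\delta=2^{-i}$.
\item Start at a uniform point of $\delta\mathbb Z^k\cap[-1,1]^k$ and take $2N$ independent steps, each uniform on $\delta\{-1,0,1\}^k$.
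\item Draw a probability vector uniformly from the simplex on the set of visited points. Sample $z_1,z_2,\ldots$ from it.
\item Join $j$ and $l$ independently with probability $\rho$ times the point of $[c,1-c]$ nearest to $z_j^\top z_l$.
\end{enumerate}
\item Let $Q_n$ be the conditional law under $Q$ of the row of vertex $n+1$, given the observed $\A_n$.
\item Choose a finitely supported $\hat\mu\in\cM_n$ such that
\[ \TV(P_{\hat\mu},Q_n)\le\inf_{\nu\in\cM_n}\TV(P_\nu,Q_n)+1/n. \]
\end{enumerate}
\vspace{0.2em}
\end{minipage}}
\end{center}
\caption{Learning the effective submanifold.}
\label{fig:learn}
\end{figure}

A {\em row test}\/ is one that ignores the edges among the $s$ vertices. For a distribution $\nu$ on $\Theta_n$ and a row test $\phi$, define $\dfc_\nu(\phi)$ and $\err_\nu(\phi)$ as above, but with parameters $v,w\in\Theta_n$, with $\nu$ in place of $F$, with target $b(v,w)$, and with rejection probabilities computed under $P_v^{\otimes s_1}\otimes P_w^{\otimes s_2}$. No outer expectation is taken in $\err_\nu$. The two learnt tests are as follows.
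\begin{enumerate}
\item $\hat\phi$ minimizes $\dfc_{\hat\mu}$ to within $1/n$.
\item $\tilde\phi$ minimizes $\err_{\hat\mu}$. It is a likelihood ratio test of two mixtures.
\end{enumerate}

\section{Convergence Analysis}
\label{converge}

Constants $C$ may depend on $k,c,d,L,s$ and the Lipschitz constant of $b$. All limits in this section are uniform in $F$ and $\rho$. Let $Z,Z'\iid F$ be independent of everything else, and set
\[
\Sig(x,y)=\rho\,\mathrm{Cov}(\X x,\X y\mid\cF),\qquad \Sig(x)=\Sig(x,x).
\]
The $n\times n$ matrix $\Sig(x,y)$ is bilinear in $(x,y)$, and $\sqrt{\tr\Sig(x)}$ is a seminorm. Let $\G=EZZ^\top$ and $\bar\G=E[\X^\top\X/n\mid\cF]$. Then
\begin{equation}
E\|\bar\G-\G\|_F^2\le 1/m,\qquad n\rho\,x^\top\bar\G x=\rho\|\bar\X x\|^2+\tr\Sig(x).
\label{eq:G}
\end{equation}

\subsection{Posterior Structure}

The oracle's uncertainty about $\sqrt\rho\,\X x$ need not vanish. We show that its total size is bounded and that it is spread over many directions, so that a few rows cannot detect it. The first lemma, which uses the barycentric spanners of \cite{AK}, takes the place of an eigenvalue condition.

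\begin{lemma}
If $Z_0,\ldots,Z_J$ are iid in $\Re^k$, then, with probability at least $1-k/(J+1)$, $Z_0=\sum_{i=1}^Ja_iZ_i$ with every $|a_i|\le1$.
\label{lm:span}
\end{lemma}

\subparagraph{Proof}
From the $J+1$ vectors choose a basis of their span with maximal volume. By Cramer's rule, every other vector has coefficients in $[-1,1]$. Hence at most $k$ of the vectors fail to be such a combination of the rest, and the claim follows by exchangeability. \hfill $\Box$

\begin{lemma}
For every integer $J\ge1$ and every $K>0$,
\[ P(\tr\Sig(Z)>K)\le J/T+k/J+CJ^2/K. \]
In particular, $\tr\Sig(Z)=O_P(1)$.
\label{lm:trace}
\end{lemma}

\subparagraph{Proof}
Fix $n$ and $t$. Apply Theorem~\ref{thm:LLV} conditionally on $\X$, noting that $D\le n\rho$, and delete the edges at the $\min(n,\lfloor10n/D\rfloor)$ vertices of largest degree. Let $V$ be the sum of the squared deviations of the degrees from their conditional means, so that $E[V\mid\X]\le nD$. If $D'>D$, then more than $10n/D$ vertices originally had degree at least $D'$. Hence $D'\le D+\sqrt{VD/(10n)}$ and $E[D'\mid\X]\le2D$.

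The matrix $\mathbf P=\rho\X\X^\top$ has rank at most $k$ and lies within $\rho$ of $E[\A_n\mid\X]$ in operator norm. Let $\hat{\mathbf P}$ be a best rank-$k$ approximation of $\A'$, with its entries truncated to $[0,\rho]$. Then $\|\hat{\mathbf P}-\mathbf P\|_F^2\le\min(8k\|\A'-\mathbf P\|^2,\,n^2\rho^2)$, and so $E\|\hat{\mathbf P}-\mathbf P\|_F^2\le Cn\rho$. The conditional expectation does at least as well. By symmetry, for each $i$,
\[
\rho\sum_{j=1}^nE\,\mathrm{Var}(X_i^\top X_j\mid\A_n)\le C .
\]
If $i\le t$, then $X_i$ is $\cF$-measurable and it follows that $E\tr\Sig(X_i)\le C$.

By Lemma~\ref{lm:span}, outside an event of probability at most $J/T+k/J$, we have $t\ge J$ and $Z=\sum_{i\le J}a_iX_i$ with $|a_i|\le1$. Then $\tr\Sig(Z)\le J\sum_{i\le J}\tr\Sig(X_i)$. Apply Markov's inequality. \hfill $\Box$

\bigskip

Lemma~\ref{lm:trace} identifies the effective geometry when the signal is strong. Suppose that $\Delta\to\infty$ and that the eigenvalues of $\G$ are bounded away from zero. The matrix $\mathbf M=\bar\G-\bar\X^\top\bar\X/n$ is positive semidefinite, and $Z^\top\mathbf MZ=\tr\Sig(Z)/(n\rho)$ is at most $1$ and tends to zero in probability. Hence $E\tr(\mathbf M\G)\to0$. By (\ref{eq:G}), uniformly in $x$ and $y$,
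\begin{equation}
\|\theta(x)-\theta(y)\|^2=(1+o_P(1))\;n\rho\,(x-y)^\top\G(x-y).
\label{eq:iso}
\end{equation}
In this case, effective distances of order one correspond to local alternatives of order $\Delta^{-1/2}$. We return to the general case.

\begin{lemma}
$\|\Sig(Z)\|_F\to0$ in probability.
\label{lm:pin}
\end{lemma}

\subparagraph{Proof}
Fix $\ell=n-t$ and relabel the vertices so that the anchors are $\ell+1,\ldots,\ell+t$. The oracle's information $\cF_t$ then increases with $t$. Let $U(x)=\sqrt\rho\,(X_j^\top x)_{j\le\ell}$. Apart from zero rows and columns, $\Sig(x,y)$ is $\Sig_t(x,y)=\mathrm{Cov}(U(x),U(y)\mid\cF_t)$.

Condition on $\cF_t$ and on the position $z$ of the next anchor. Let $Y$ record that anchor's edges to $1,\ldots,\ell$, divided by $\sqrt\rho$. Given all of the latent positions, $Y$ has mean $U(z)$ and covariance at most $\I$. Hence
\[
\mathrm{Cov}(U(x),Y)=\Sig_t(x,z),\qquad \mathrm{Cov}(Y)\preceq(1+\tr\Sig_t(z))\,\I .
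\]
Predicting $U(x)$ linearly from $Y$, with coefficient $\Sig_t(x,z)/(1+\tr\Sig_t(z))$, shows that
\[
E\left[\tr\Sig_{t+1}(x)\mid\cF_t,z\right]\le\tr\Sig_t(x)-\frac{\|\Sig_t(x,z)\|_F^2}{1+\tr\Sig_t(z)}.
\]
The function $g(u)=u/(1+u)$ is concave with derivative $(1+u)^{-2}$. Therefore
\[
E\,\frac{\|\Sig_t(Z,Z')\|_F^2}{(1+\tr\Sig_t(Z))^2\,(1+\tr\Sig_t(Z'))}\le Eg(\tr\Sig_t(Z))-Eg(\tr\Sig_{t+1}(Z)).
\]
For each $\ell$, the right sides sum over $t$ to at most $1$. There are at most $h+T$ values of $\ell$, so the average of the left side over $(n,t)$ is at most $(h+T)/(hT)\le2/T$. By Lemma~\ref{lm:trace}, $\|\Sig(Z,Z')\|_F\to0$ in probability.

Finally, take fresh $Z_1,\ldots,Z_J\iid F$. By Lemma~\ref{lm:span} and bilinearity, $\|\Sig(Z)\|_F\le\sum_{i\le J}\|\Sig(Z,Z_i)\|_F$ with probability at least $1-k/J$. Let $m\to\infty$, then $J\to\infty$. \hfill $\Box$

\bigskip

We can now describe the oracle's experiment. Write $P_{\theta(\mathbf p)}=\bigotimes_{i\le s}P_{\theta(p_i)}$.

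\begin{theorem}
There are numbers $\epsilon_m\to0$, depending only on $k,c,s$, and compact sets $\cH_0\subset\cH$, determined by $F$ and $\cF$, such that $E\,F(\cH_0)\ge1-\epsilon_m$ and the following hold for all large $m$.
\begin{enumerate}
\item[(a)] The set $\theta(\cH_0)$ is flat.
\item[(b)] For every $\mathbf p\in\cH_0^s$, the law of the rows under $\mathbb P_{\mathbf p}$ is within $\epsilon_m$ of $P_{\theta(\mathbf p)}$ in total variation.
\item[(c)] There is a Markov kernel, not depending on $\mathbf p$, that carries $P_{\theta(\mathbf p)}$ to within $\epsilon_m$ of $\mathbb P_{\mathbf p}$ in total variation for every $\mathbf p\in\cH_0^s$.
\end{enumerate}
\label{thm:oracle}
\end{theorem}

\subparagraph{Proof}
By Lemma~\ref{lm:pin}, choose $\eta_m\to0$ such that $P(\|\Sig(Z)\|_F>\eta_m)\to0$. Choose $K=K_m\to\infty$ so slowly that $K\le\log m$ and $e^{K^2}\eta_m\to0$. If $\|\bar\G-\G\|_F>m^{-1/3}$, then let $\cH_0$ be empty. Otherwise, let
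\[
\cH_0=\left\{x\in\cH\cap\mathrm{range}(\G):\;x^\top\G^+x\le K,\;\tr\Sig(x)\le K,\;\|\Sig(x)\|_F\le\eta_m\right\},
\]
where $\G^+$ is the pseudoinverse. Almost surely $Z\in\mathrm{range}(\G)$, and $EZ^\top\G^+Z\le k$. Together with (\ref{eq:G}) and Lemma~\ref{lm:trace}, this gives $E\,F(\cH_0)\to1$.

(a) Let $x,y\in\cH_0$, $w=x-y$, and $D=\|\theta(x)-\theta(y)\|$. By (\ref{eq:G}), $n\rho\,w^\top\bar\G w\le D^2+4K$. By the Cauchy--Schwarz inequality,
\[
\rho^2\|w\|^4\le\rho^2\,(w^\top\G^+w)(w^\top\G w)\le4K\left[\frac{D^2+4K}{n}+4m^{-1/3}\right]\le n^{-1/5}(1+D)^4
\]
for large $m$. Because each $\|\bar X_j\|\le1$,
\begin{equation}
\|\theta(x)-\theta(y)\|_\infty\le\sqrt\rho\,\|x-y\|\le n^{-1/20}\left(1+\|\theta(x)-\theta(y)\|\right).
\label{eq:close}
\end{equation}

(b) Condition on $\cF$. Set $q_{ij}=\rho p_i^\top\bar X_j$ and
\[
u_{ij}=\rho p_i^\top(X_j-\bar X_j)/\sqrt{q_{ij}(1-q_{ij})}.
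\]
The rows have density $E_u\Lambda_u$ with respect to $P_{\theta(\mathbf p)}$. The random vector $u$ has mean zero. Because $q_{ij}(1-q_{ij})\ge c^2\rho$, the covariance matrix of $(u_{ij})_{j\le n}$ has trace at most $K/c^2$ and Frobenius norm at most $\eta_m/c^2$. Thus, for an independent copy $u'$,
\[
E\|u\|^2\le sK/c^2,\qquad E|u^\top u'|\le s\eta_m/c^2 .
\]
Let $\chi$ indicate $\{\|u\|\le K\}$, and let $\zeta=1-E\chi\le s/(c^2K)$. Using (\ref{eq:chi}) and the inequality $e^y\le1+e^{K^2}|y|$ for $|y|\le K^2$,
\[
E_q\left(E_u[\chi\Lambda_u]-1\right)^2\le(1-\zeta)^2+e^{K^2}s\eta_m/c^2-2(1-\zeta)+1=\zeta^2+e^{K^2}s\eta_m/c^2 .
\]
This bound tends to zero, as does the discarded mass $\zeta$.

(c) Under $\mathbb P_{\mathbf p}$, the edges among the $s$ vertices are independent of the rows and have probabilities $\rho p_i^\top p_j$. We simulate them from the rows. Project the $i$th scaled row onto the column space of $\bar\X$, and let $\theta(\hat p_i)$, with $\hat p_i\in\cH_0$, be a point of $\theta(\cH_0)$ nearest to the projection. Under $P_{\theta(\mathbf p)}$ the projection has mean squared error at most $k$, so $E\|\theta(\hat p_i)-\theta(p_i)\|\le2\sqrt k$. By (\ref{eq:close}), $\rho E\|\hat p_i-p_i\|\le Cn^{-1/20}$. Appending edges with probabilities $\rho\hat p_i^\top\hat p_j$ therefore adds at most $Cn^{-1/20}$ to the error in (b). \hfill $\Box$

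\subsection{Predictive Structure}

Define
\[
N_m=(m\Delta)^{d/(d+2)}\qquad\mbox{and}\qquad r_m=N_m\log(e+m/N_m).
\]
Because $N_m/m=(\Delta^{d/2}/m)^{2/(d+2)}$, we have $r_m=o(m)$ if and only if $\Delta^{d/2}=o(m)$. For curves, $r_m\le Cm^{2/3}\log m$ at every density. Let $M$ denote the true conditional law, given $\cF$, of the row of auxiliary vertex $n+1$.

\begin{lemma}
For every $F\in\cC(d,L)$, $E\,\TV(M,Q_n)\le C\sqrt{r_m/h}$.
\label{lm:predict}
\end{lemma}

\subparagraph{Proof}
Fix $t$ and let $n_1=m+h$. Choose $\delta=2^{-i}$ with $\delta\le(m\Delta)^{-1/(d+2)}<2\delta$, and let $\kappa(x)=\delta\lfloor x/\delta\rfloor$, coordinatewise. The set $\kappa(\cH)$ has $N\le C\delta^{-d}\le CN_m$ points. Because $\cH$ is connected, $\kappa(\cH)$ is connected by the steps in Figure~\ref{fig:learn}, and a tour of a spanning tree visits it in at most $2N$ steps. Hence $Q$ selects this $\delta$ and this set with probability at least
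\[ \delta\,2^{-N}(\delta/3)^k3^{-2kN}\ge e^{-CN_m}. \]

Let $\omega$ be the mass function of $\kappa(Z)$. Under a uniformly distributed probability vector, every vector of counts is equally likely, and all sequences with the same counts are equally likely. A sequence $z_1,\ldots,z_{n_1}$ therefore has probability at least $\binom{n_1+N}{N}^{-1}\prod_j\omega(z_j)$. Given the anchors, the true probability of the realized sequence $z_j=\kappa(X_j)$ is $\prod_{j>t}\omega(z_j)$. The expected divergence of this conditional law from the law of $(z_j)$ under $Q$ is thus at most
\[
CN_m+\log\binom{n_1+N}{N}+t\log N\le Cr_m ,
\]
where we used $N_m\ge m^{1/3}$.

Replacing each $X_j$ by $\kappa(X_j)$, and truncating as in Figure~\ref{fig:learn}, changes each edge probability by at most $C\rho\delta$. By (\ref{eq:lip}) and convexity, the conditional divergence of the edges given $(z_j)$ is at most $Cm^2\rho\delta^2\le CN_m$. The chain rule and data processing yield
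\[
E\,\KL\left(\mbox{law of $\A_{n_1}$ given $X_1,\ldots,X_t$}\;\big\|\;\mbox{law of $\A_{n_1}$ under $Q$}\right)\le Cr_m .
\]
Now expand the left side one row at a time. Its terms are nonnegative, and the term for row $n+1$ is the expected divergence of $M$ from $Q_n$. Average over $n$ and $t$, and apply Pinsker's inequality. \hfill $\Box$

\subsection{Mixture Structure}

For distributions on a Euclidean space, let $\Was(\nu,\nu')=\inf E\min(1,\|v-v'\|)$, where the infimum is over couplings. In a fixed dimension, $\Was$ metrizes weak convergence. We need to recover $\nu$ from $P_\nu$ in this metric. The difficulty is that the support of $\nu$ may have diameter of order $\sqrt n$ and lies in an unknown subspace.

\begin{lemma}
For every $\epsilon>0$ there exists $\gamma=\gamma(k,\epsilon)>0$ with the following property. If $n\ge1/\gamma$, $\nu,\nu'\in\cM_n$, and $\TV(P_\nu,P_{\nu'})\le\gamma$, then $\Was(\nu,\nu')\le\epsilon$.
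\label{lm:deconv}
\end{lemma}

\subparagraph{Proof}
We use some coordinates to localize and the others to invert.

{\em Step 1: splitting the coordinates.} Let $V$ be the span of both supports, so that $\dim V\le2k$. Let $e_1^\top,\ldots,e_n^\top$ be the rows of a matrix whose columns form an orthonormal basis of $V$. The set $I=\{j:\|e_j\|^2>1/(8k)\}$ has at most $16k^2$ elements. For independent random signs,
\[
E\Big\|\sum_{j\notin I}\pm e_je_j^\top\Big\|_F^2=\sum_{j\notin I}\|e_j\|^4\le1/4 .
\]
Hence the complement of $I$ splits into sets $S$ and $S_-$ such that $\left|\,\|v_S\|^2-\|v_{S_-}\|^2\right|\le\|v\|^2/2$ on $V$. With $R=S_-\cup I$, it follows that
\begin{equation}
\|v\|^2\le4\|v_R\|^2\quad\mbox{and}\quad\|v\|^2\le4\|v_S\|^2+2\|v_I\|^2\quad\mbox{for all }v\in V.
\label{eq:split}
\end{equation}
Let $P^R_\nu$ denote the marginal of $P_\nu$ on the coordinates in $R$.

{\em Step 2: a local statement.} Consider any sequence, with $n\to\infty$, of pairs $(V,R)$ as in Step~1 and of distributions $\nu,\nu'\in\cM_n$ supported in $V$. Suppose that $\TV(P^R_\nu,P^R_{\nu'})\to0$ and that $\int\|v-\tilde v\|^2\,d(\nu+\nu')$ is bounded for some points $\tilde v$. We claim that $\Was(\nu,\nu')\to0$.

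Choose $a$ and $a'$ in the respective supports, at bounded distance from $\tilde v$. By flatness, $\int\|v-a\|_\infty\,d\nu$ and $\int\|v-a'\|_\infty\,d\nu'$ tend to zero. Comparing the probabilities of an edge at $j\in R$ under the two mixtures gives
\[
(a_j-a'_j)^2\le\sqrt\rho\,|a_j-a'_j|\le\TV(P^R_\nu,P^R_{\nu'})+o(1),
\]
uniformly in $j$. Let $u=(v-a)_R$. Under both $\nu$ and $\nu'$, therefore, $\|u\|$ is tight and $\|u\|_\infty\to0$ in probability. Also $\|u\|_\infty\le1$.

For $\xi\in\Re^R$, consider the statistic $g=\prod_{j\in R}\{1+\mathrm i\,\xi_j(Y_j-a_j)\}$. Under every $P_v$ we have $E(Y_j-a_j)^2\le2$, so $E|g|^2\le\exp(2\|\xi\|^2)$. By the Cauchy--Schwarz inequality, the expectations of $g$ under the two mixtures differ by at most $2e^{\|\xi\|^2}\TV(P^R_\nu,P^R_{\nu'})^{1/2}$. Moreover, $E_vg=\prod_j(1+\mathrm i\,\xi_ju_j)$. The bounds $|1+\mathrm iy|\le e^{y^2/2}$ and $|1+\mathrm iy-e^{\mathrm iy}|\le y^2/2$ give
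\[
\left|E_vg-\exp(\mathrm i\,\xi^\top u)\right|\le e^{\|\xi\|^2}\|u\|_\infty^2 .
\]
Hence the characteristic functions of $u$ under $\nu$ and $\nu'$ differ by $o(1)$, uniformly for bounded $\xi$. The vector $u$ lies in a subspace of dimension at most $2k$, which we embed isometrically in $\Re^{2k}$. By tightness, every subsequence has a further subsequence along which both laws of $u$ converge weakly, and the limits agree. Thus the $\Was$ distance between these laws tends to zero. The first inequality in (\ref{eq:split}) proves the claim.

Equivalently, for each $K$ and $\epsilon$ there exists $\gamma'>0$ such that $\Was(\nu,\nu')\le\epsilon/2$ whenever $n\ge1/\gamma'$, $\TV(P^R_\nu,P^R_{\nu'})\le\gamma'$, and $\int\|v-\tilde v\|^2\,d(\nu+\nu')\le K$.

{\em Step 3: localization.} Return to the distributions in the lemma. Let $y=Y_S$, and let $\tilde v(y)$ minimize $\|v_S-y\|$ over $V\cap\Theta_n$. Projection onto a convex set is a contraction, so $E_v\|\tilde v_S-v_S\|^2\le2k$ for $v\in V\cap\Theta_n$. The second inequality in (\ref{eq:split}) then gives $E_v\|\tilde v-v\|^2\le8k+32k^2\le40k^2$.

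Let $\nu_y$ and $\nu'_y$ be the posterior distributions given $y$. They belong to $\cM_n$. Given $v$, the coordinates in $R$ are independent of $y$, so their conditional laws are exactly $P^R_{\nu_y}$ and $P^R_{\nu'_y}$. Let $\lambda$ be the pointwise minimum of the two laws of $y$, a measure of mass at least $1-\gamma$. Then
\[
\int\TV(P^R_{\nu_y},P^R_{\nu'_y})\,\lambda(dy)\le2\gamma,\qquad
\iint\|v-\tilde v(y)\|^2\,(\nu_y+\nu'_y)(dv)\,\lambda(dy)\le80k^2 .
\]
By Step~2 and Markov's inequality, if $\gamma\le\gamma'$, then
\[
\Was(\nu,\nu')\le\gamma+\int\Was(\nu_y,\nu'_y)\,\lambda(dy)\le\gamma+\frac\epsilon2+\frac{80k^2}{K}+\frac{2\gamma}{\gamma'} .
\]
Choose $K$ large, then $\gamma$ small. \hfill $\Box$

\subsection{Convergence of the Learnt Submanifold}

\begin{theorem}
Suppose that $\Delta^{d/2}=o(m)$, and choose $h\le m$ with $r_m=o(h)$. Then
\[
\sup_{F\in\cC(d,L)}E\,\Was(\hat\mu,\mu)\to0 .
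\]
If $d=1$, then the hypotheses hold for every sequence $\rho\in[1/m,1]$, with $h=\lceil m^{2/3}\log^2m\rceil$ and $m$ large.
\label{thm:learn}
\end{theorem}

\subparagraph{Proof}
Apply Theorem~\ref{thm:oracle} with $s=1$. With probability tending to one, $F(\cH_0)>0$. Let $\mu_0$ be the image under $\theta$ of $F(\cdot\mid\cH_0)$. Then $\mu_0\in\cM_n$ by part~(a), and $\Was(\mu,\mu_0)\le1-F(\cH_0)$. Because $M=\int\mathbb P_x\,F(dx)$, part~(b) gives
\[ \TV(M,P_{\mu_0})\le\epsilon_m+1-F(\cH_0). \]
By Lemma~\ref{lm:predict}, $\TV(P_{\mu_0},Q_n)\to0$ in probability. The definition of $\hat\mu$ gives
\[
\TV(P_{\hat\mu},P_{\mu_0})\le2\,\TV(P_{\mu_0},Q_n)+1/n .
\]
Lemma~\ref{lm:deconv} now shows that $\Was(\hat\mu,\mu)\to0$ in probability, uniformly in $F$. As $\Was\le1$, the expectation also tends to zero. \hfill $\Box$

\subparagraph{Examples 1 and 2 (continued)}
Let $F$ be uniform on a Hardy--Weinberg arc. By (\ref{eq:iso}), the effective curve has length of order $\sqrt n$ in $\Re^n$, and Theorem~\ref{thm:learn} locates almost all of it to within $o(1)$. The same theorem applies to Example~2, in which the true curve cannot be estimated at all. Whatever the graph conceals about the curve is, in the limit, of no use to the oracle either. \hfill $\Box$

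\section{Power Comparison of Restricted Tests}
\label{power}

\subsection{When Nothing Is Lost}

\begin{theorem}
Under the hypotheses of Theorem~\ref{thm:learn}, for every level $\alpha$ and target $b$,
\[
\sup_{F\in\cC(d,L)}E\Big[\dfc(\hat\phi)-\inf_\phi\dfc(\phi)\Big]\to0
\quad\mbox{and}\quad
\sup_{F\in\cC(d,L)}\Big[\err(\tilde\phi)-\inf_\phi\err(\phi)\Big]\to0,
\]
where the infima are over all oracle tests.
\label{thm:power}
\end{theorem}

\subparagraph{Proof}
Suppose that $\Was(\nu,\nu')<\eta^2\le1$. Some coupling satisfies $\|v-v'\|\le\eta$ with probability at least $1-\eta$, so the closed $\eta$-neighborhood of any closed set $S$ has $\nu'$-mass at least $\nu(S)-\eta$. Moving the parameters by $\eta$ changes $b$ by at most $C\eta$. By (\ref{eq:lip}), it changes the rejection probability of any row test by at most $C\eta$. Hence, for all row tests simultaneously,
\begin{equation}
|\dfc_\nu(\phi)-\dfc_{\nu'}(\phi)|\le C\sqrt{\Was(\nu,\nu')} .
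\label{eq:stable}
\end{equation}

Let $\epsilon'=\epsilon_m+1-F(\cH_0)$. By Theorem~\ref{thm:oracle}(b), every row test satisfies $\dfc(\phi)\le\dfc_\mu(\phi)+\epsilon'$; to see this, replace $S\subset\Theta_n$ by $\theta^{-1}(S)\cap\cH_0$. Conversely, composing any oracle test $\phi$ with the kernel in Theorem~\ref{thm:oracle}(c) gives a row test $\phi'$ with $\dfc_\mu(\phi')\le\dfc(\phi)+\epsilon'$; here replace $S\subset\cH$ by $\theta(S\cap\cH_0)$. Because $\dfc_{\hat\mu}(\hat\phi)\le\dfc_{\hat\mu}(\phi')+1/n$, two applications of (\ref{eq:stable}) yield
\[
\dfc(\hat\phi)\le\inf_\phi\dfc(\phi)+2\epsilon'+C\sqrt{\Was(\hat\mu,\mu)}+1/n .
\]
Take expectations and apply Theorem~\ref{thm:learn}.

The integrands in $\err_\nu$ are bounded and Lipschitz, so $|\err_\nu(\phi)-\err_{\nu'}(\phi)|\le C\Was(\nu,\nu')$ for all row tests. The same comparison shows that $\err(\tilde\phi)\le\err(\phi)+CE[\epsilon'+\Was(\hat\mu,\mu)]$ for every oracle test $\phi$. \hfill $\Box$

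\bigskip

The oracle is free to ignore the anchors and the extra vertices. Thus $\tilde\phi$, given $m+o(m)$ auxiliary vertices, does asymptotically as well as the exact likelihood ratio test that knows $F$ and has $m$.

At bounded degree, the exceptional set of positions can be removed. In that case $\beta_\phi$ and $\theta$ are Lipschitz on $\cH$, uniformly in $m$ and $\phi$. If $F$ is the law of $\psi(\tau)$ and the density of $\tau$ is bounded below, as in \cite{TGTP}, then sets of mass $1-o(1)$ are $o(1)$-dense in $\cH$. A vanishing deficit then gives (\ref{eq:deficit}) on all of $\cH$, with $e=o(1)$.

\subsection{When Power Is Lost}

We now show that the condition $\Delta^{d/2}=o(m)$ cannot be weakened. Beyond it, there are separations at which the oracle is almost always right and no learnt test can follow. This happens even when $\tau$ is known to be uniform, so that only the shape of the surface is unknown.

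\begin{theorem}
Let $c=1/4$ and $\alpha=0.05$. Fix $d$, $\eta>0$, and $\epsilon\in(0,0.05]$. There are constants $k,L,\sigma$ and, for large $\Delta$, finite families $\cC'\subset\cC(d,L)$ of laws of $\psi(\tau)$ with $\tau$ uniform, such that the following hold for the target $b(v,w)=\min\{1,(\|v-w\|-\sigma)_+\}$ and any $T\le h\le m$.
\begin{enumerate}
\item[(a)] If $\Delta\to\infty$, then $\limsup_m\max_{F\in\cC'}E\inf_\phi\dfc(\phi)\le\epsilon$.
\item[(b)] If $\Delta^{d/2}\ge\eta m$, then all tests $\phi_m$ that do not depend on $F$ satisfy $\liminf_m\max_{F\in\cC'}E\,\dfc(\phi_m)\ge1/6$.
\end{enumerate}
\label{thm:converse}
\end{theorem}

\subparagraph{Proof}
We first choose a large integer $\sigma$, then a large integer $J\ge10d^2$, and set $k=1+2Jd$. In this proof, $C$ depends only on $d$ and $s$.

{\em The surfaces.} Let $\lambda^2=1/(8(k-1))$ and
\[
\psi_0(\tau)=\left(2^{-1/2},\;\sqrt2\,\lambda\,(\cos2\pi j\tau_i,\,\sin2\pi j\tau_i)_{i\le d,\,j\le J}\right).
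\]
Inner products on this surface lie in $[3/8,5/8]$, and its second moment matrix under uniform $\tau$ is $\G_0=\mathrm{diag}(1/2,\lambda^2\I)$. The map $\psi_0$ embeds the flat torus. Its derivative multiplies lengths by $\omega=(8\pi^2\lambda^2\sum_{j\le J}j^2)^{1/2}$, and $\lambda^2\omega^2\ge\pi^2J/(96d^2)\ge1$. Write $|x|_*=\lambda\sqrt\Delta\,\|x\|$.

Divide $[0,1]^d$ into $\ell^d$ equal cubical cells, where $\ell=\lceil\sigma\lambda\omega\sqrt\Delta\rceil$. Within a cell, $\psi_0$ varies by at most $\sqrt d/\sigma$ in the norm $|\cdot|_*$. Let $f(\tau)\in[0,1/2]$ be $\ell$ times the distance from $\tau$ to the boundary of its cell. Assign to each cell a unit vector $\xi\in\{\pm(k-1)^{-1/2}\}^{k-1}$, and on that cell set
\[
\psi(\tau)=\psi_0(\tau)+\frac{\sigma^2f(\tau)}{\lambda\sqrt\Delta}\,(0,\xi).
\]
These assignments define $\cC'$. Each $\psi$ is Lipschitz with constant $L=\omega(1+2\sigma^3)$, and $\psi\to\psi_0$ uniformly as $\Delta\to\infty$. Hence $\cC'\subset\cC(d,L)$ for large $\Delta$, and $\G\to\G_0$. By (\ref{eq:iso}), with probability tending to one,
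\begin{equation}
|x-y|_*/2\le\|\theta(x)-\theta(y)\|\le2|x-y|_*\quad\mbox{for all }x,y\in\cH .
\label{eq:compare}
\end{equation}

{\em Proof of (a).} Assume (\ref{eq:compare}). Let $\Gamma$ be the image under $\theta\circ\psi$ of the grid of mesh $1/(\ell\sigma^3)$. In the norm $|\cdot|_*$, $\psi$ is $2\sigma^2\ell$-Lipschitz, so every point of $\theta(\cH)$ is within $C/\sigma$ of $\Gamma$.

Suppose that two grid points have images within distance $u\le\Delta^{1/4}+1$. Then $|\psi_0(\tau)-\psi_0(\tau')|_*\le2u+\sigma^2$. For large $\Delta$, their distance on the torus is therefore at most $2(2u+\sigma^2)/(\lambda\omega\sqrt\Delta)$. Hence a ball of radius $u$ about a point of $\Gamma$ contains at most $[C\sigma^4(u+\sigma^2)]^d$ points of $\Gamma$. In all, $\Gamma$ has $O(\Delta^{d/2})$ points.

Estimate the parameter of one row by maximum likelihood over $\Gamma$. If the row has law $P_v$ with $v\in\Gamma$, then the estimate equals $w$ with probability at most $\sum\sqrt{P_vP_w}\le\exp(-\|v-w\|^2/8)$. For general $v\in\theta(\cH)$, pass to the nearest point of $\Gamma$ by (\ref{eq:lip}). For large $\sigma$, the probability that the estimate errs by $\sigma/4$ or more is then at most
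\[
C/\sigma+\sum_{u\ge\lfloor\sigma/5\rfloor}\left[C\sigma^4(u+1+\sigma^2)\right]^de^{-u^2/8}+o(1).
\]
This is at most $\epsilon/2+o(1)$ once $\sigma$ is large, regardless of $J$. Estimate from one row in each community, and reject if the estimates are more than $\sigma/2$ apart. By Theorem~\ref{thm:oracle}(b), this test has deficit at most $\epsilon+o_P(1)$.

{\em Proof of (b).} We use the random sign method of \cite{IS}. Draw the vectors $\xi$ independently and uniformly. Draw $\tau$ uniformly, and draw $\tau'$ uniformly from the cell that contains $\tau$. Given $\psi$, both $p=\psi(\tau)$ and $q=\psi(\tau')$ have law $F$. The variables $f(\tau)$ and $f(\tau')$ are independent with densities at most $2d$, and
\[ |p-q|_*\ge\sigma^2|f(\tau)-f(\tau')|-\sqrt d/\sigma. \]
By (\ref{eq:compare}), for large $\sigma$,
\begin{equation}
P\left(b(\theta(p),\theta(q))<1\right)\le C/\sigma+o(1)\le\epsilon+o(1).
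\label{eq:far}
\end{equation}

Write $X_j=\psi(\tau_j)$. The chosen cell contains some $\tau_j$ with probability at most $2m/\ell^d\le2/(\eta\sigma^d)$. Suppose that it does not, and that $\X^\top\X/n\preceq2\G_0$, which fails with probability $o(1)$. Condition on $\tau$, $\tau'$, all of the $\tau_j$, the vectors assigned to the other cells, and $\A_n$. The vector $\xi$ of the chosen cell remains uniform.

Whether the communities are at $(p,p)$ or at $(p,q)$, compare the law of their rows with the law obtained by using $\psi_0$ in place of $\psi$ for these $s$ vertices. The vector $u$ in (\ref{eq:chi}) is linear in $\xi$, and $u^\top u'=\xi^\top\mathbf N\xi'$ for a matrix $\mathbf N$ with
\[
\|\mathbf N\|\le s\cdot\frac{\sigma^4}{4\lambda^2\Delta}\cdot\frac{\rho}{c^2}\cdot2n\lambda^2\le s\sigma^4/c^2 .
\]
The chi-squared divergence between the two laws is therefore at most
\[
E\exp(\xi^\top\mathbf N\xi')-1\le\exp\left(\frac{\|\mathbf N\|^2}{2(k-1)}\right)-1,
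\]
which is as small as we please when $J$ is large. Next, moving the second community from $\psi_0(\tau')$ to $\psi_0(\tau)$ changes the law of the rows by at most $C/\sigma$ in total variation, by (\ref{eq:lip}). The probabilities of the edges among the $s$ vertices are all $\rho\|\psi_0(\tau)\|^2+o(1)$. Choosing $\sigma$ and then $J$ large, we conclude that
\begin{equation}
E\beta_{\phi_m}(p,q)-E\beta_{\phi_m}(p,p)\le\epsilon+o(1).
\label{eq:blind}
\end{equation}

On the other hand, $p$ and $q$ each have law $F$ given $\psi$ and $\cF$. The definition of the deficit and (\ref{eq:far}) therefore give
\[
E\beta_{\phi_m}(p,p)\le\alpha+2E\,\dfc(\phi_m),\qquad E\beta_{\phi_m}(p,q)\ge1-3E\,\dfc(\phi_m)-\epsilon-o(1).
\]
With (\ref{eq:blind}), these imply $5E\,\dfc(\phi_m)\ge0.85-o(1)$. This expectation averages over $\cC'$, so the maximum over $\cC'$ is at least as large. \hfill $\Box$

\bigskip

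The dense graphs of \cite{TGTP,TP} have $\Delta=m$. For them, Theorems~\ref{thm:power} and~\ref{thm:converse} show that the oracle can be matched throughout $\cC(d,L)$, for all $k$ and $L$, if and only if $d=1$.

\section{Discussion}
\label{discuss}

Manifold learning for subsequent inference is usually justified by showing that the learnt manifold approaches the true one. Our results show that this is not necessary. What inference requires is the effective submanifold, and the effective submanifold can be learned in regimes where the true one cannot. The authors of \cite{TGTP} suspected that a representation adapted to the observed graph might serve better than the true curve. Theorem~\ref{thm:oracle} does not analyze their simulation, but it shows that even an oracle's optimal tests operate on such a representation. They also anticipated that surfaces would be harder than curves, because surfaces need not be isometric to Euclidean space. Theorem~\ref{thm:converse} exhibits a further obstacle that no choice of embedding can remove: a surface may have more patches at the scale of the noise than there are vertices to sample them. That theorem concerns Lipschitz surfaces and leaves room for positive results under additional smoothness.

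We have treated communities that occupy single latent positions. Fr\'echet means of dispersed communities depend on arc length along the true curve, and we make no claim about them. We have held $s$ and $k$ fixed and kept inner products away from $0$ and $1$. We do not know if the exceptional sample sizes, or the exceptional latent positions at growing degree, can be eliminated in general.

The most important remaining question is computational. The procedure in Figure~\ref{fig:learn} is not a practical one. Every blockmodel of the form considered here lies on a polygonal curve, and optimal inference in some sparse blockmodels is conjectured to be hard even when their parameters are known \cite{DKMZ}. We therefore do not expect an efficient version of Theorem~\ref{thm:power} in full generality. It would be interesting to know if an efficient statistician can always match an efficient oracle.

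\end{document}
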